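# Constraint handovers in bang-ride charging of lithium-ion battery packs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the active constraint of a bang-ride charging protocol settles, and how often it can change before it does. For a series pack of $N$ equivalent-circuit cells with $r$ RC links each, we prove that current and voltage constraints always settle, and we identify the final cell. The number of handovers can nevertheless be exponential in $\min\{N,r\}$, even among nearly identical cells. Its maximum is found exactly for cells with one link and for packs with two cells. A temperature-difference constraint behaves differently: it can keep a two-cell pack switching forever.

## I. INTRODUCTION

A traction battery is a long string of cells that carry the same current, and no two of them are quite alike. A fast charger has to respect the limits of every cell. The usual rule, known as the bang-ride protocol, is to apply the largest current that violates none of these limits.

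Research on this rule has concentrated on its optimality [2, 3, 4] and on its implementation without a model [1]. It is remarked in [2] that a series string is governed by its weakest cell. However, this need not be the same cell throughout the charge. In the 100-cell experiment of Taghavian, Andersson and Johansson [1], the active constraint passes among several cells and then to a limit on temperature differences. Each such *handover* changes the plant seen by the controller. Moreover, the regret bound in [1] assumes that a sequence formed from the sensitivity of the active constraint changes sign finitely often. It is therefore natural to ask whether the handovers stop, and how many there can be.

In this paper, we show that handovers between voltage constraints always stop, whereas a temperature-difference constraint can prevent settling on an open set of parameters. We also study the supremum $H(N,r)$ of the number of voltage handovers over packs of $N$ cells with $r$ links. We prove that

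$$H(N,1)=N-1,\qquad H(2,r)=2r-1,\qquad H(r+1,r)\ge 2^r-1,$$

and that $H(N,r)$ grows at least like $N^r$ for fixed $r$ and like $r^{N-1}$ for fixed $N$.

With current and voltage limits, the closed loop is continuous and piecewise affine. Such systems switch finitely often on bounded time intervals [5], but that result says nothing about the whole time axis. Conditions for finitely many switches over an infinite horizon are given in [6], for discrete-time systems, and have to be verified for the system at hand. In contrast, our settling theorem needs no condition on the circuit parameters. Under a constant current, counting changes of the highest cell voltage is a classical envelope problem, with a nearly linear answer for $r=2$ [7]. Our lower bounds show that feedback invalidates this count.

Two upper bounds have precedents in other fields. The one-link result resembles the interval structure of optimal replacement policies in [8]. The two-cell result uses a state-space version of Levin's non-oscillation criterion [9].

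Section II introduces the pack model. Section III contains the results and their proofs, and Section IV gives two examples. Section V lists what remains open.

## II. SERIES PACKS AND BANG-RIDE PROTOCOLS

Consider $N$ cells in series, described in continuous time by

$$\dot q=u,\qquad \dot v_{ik}=-\lambda_{ik}v_{ik}+c_{ik}u,\qquad V_i=R_iu+\kappa_iq+\sum_{k=1}^r v_{ik},\tag{1}$$

where $r\ge1$, $R_i,\lambda_{ik},c_{ik}>0$, and $\kappa_i\ge0$ is the slope of the open-circuit voltage. The voltage $V_i$ is measured from its resting value and scaled so that its limit is $V_i\le1$. The pack starts at rest: all states vanish at $t=0$, and $u=0$ for $t<0$. The bang-ride protocol is

$$u=\min\{u_{\max},K_1,\dots,K_N\},\qquad K_i=\frac{1-\kappa_iq-\sum_kv_{ik}}{R_i}.\tag{2}$$

The closed loop is Lipschitz and, after adding a constant state, conewise linear. By the non-Zeno theorem of [5], every bounded time interval is a finite union of *arcs*, on each of which one fixed argument attains the minimum in (2).

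Cell $i$ is *limiting* when $V_i=1$. The number of handovers is the least number of jumps of a function that selects a limiting cell whenever there is one. Cells with equal impedances are treated as one cell.

The impedance of cell $i$ is

$$Z_i(z)=R_i+\frac{\kappa_i}{z}+\sum_k\frac{c_{ik}}{z+\lambda_{ik}}.\tag{3}$$

We recall some standard facts about RC networks [10]. Let $F$ be rational and positive for $z>0$, with simple poles and zeros that alternate along $(-\infty,0]$, read from the origin. Then $F$ has the form (3) exactly when the alternation begins with a pole and ends with a zero. In that case

$$\frac1{F(z)}=\frac1{F(\infty)}-\sum_k\frac{\gamma_k}{z+\mu_k},\qquad\gamma_k>0,\tag{4}$$

where $-\mu_k$ are the zeros of $F$. If the alternation begins and ends with a zero, then

$$\frac1{F(z)}=\sum_k\frac{\gamma_k}{z+\mu_k},\qquad\gamma_k>0.\tag{5}$$

Define the *slack* $s_i=1-V_i\ge0$, which equals $1$ for $t<0$. Proper stable rational functions act on such signals as causal filters. For $\nu>0$ we write

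$$x_{i,\nu}(t)=\int_{-\infty}^te^{-\nu(t-\tau)}s_i(\tau)\,d\tau>0 .$$

**Lemma 1.** *The current is positive and nonincreasing. From the first time a cell is limiting, some cell is always limiting.*

*Proof.* Applying (4) to $u=Z_i^{-1}V_i$ gives

$$u=\frac1{Z_i(0)}-\frac{s_i}{R_i}+\sum_k\gamma_{ik}x_{i,\mu_{ik}},\tag{6}$$

with $1/Z_i(0)=0$ if $\kappa_i>0$. On an arc of cell $i$ we have $s_i=0$, so each $x_{i,\mu}$ is a positive decaying exponential. Hence $u$ is positive and strictly decreasing there. Since $u$ is continuous, it cannot return to $u_{\max}$ after such an arc. The initial constant-current arc, if present, ends as soon as a cell is limiting, because all voltages increase strictly on it. ∎

The settling theorem holds for (1) in general. For the counting results we assume, as in [1], that the cells differ only in their links.

**Assumption 1.** $R_i=R$ and $\kappa_i=\kappa$ for all $i$.

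We let $H(N,r)$ be the supremum of the number of handovers over the packs that satisfy Assumption 1 and have $u_{\max}=\infty$.

## III. CONSTRAINT HANDOVERS

### A. Settling of voltage constraints

Rank the cells first by larger $\kappa_i$ or, if all $\kappa_i$ vanish, by larger $Z_i(0)$. To break ties, list the moduli $\nu_{i1}<\nu_{i2}<\cdots$ of the nonzero poles and zeros of $Z_i$. In the lists of tied cells, the poles occupy the same positions. At the first position where two lists differ, the larger pole or the smaller zero ranks higher. A missing pole counts as $+\infty$.

**Theorem 1.** *Either $u\equiv u_{\max}$, or from some time on the top-ranked cell is the only limiting cell. In particular, every pack has finitely many handovers.*

*Proof.* Suppose that $u\not\equiv u_{\max}$, and let cell 1 be top-ranked. By Lemma 1, $u$ decreases to a limit $u_\infty$, and eventually $\max_iV_i=1$. If all $\kappa_i$ vanish, then $V_i\to Z_i(0)u_\infty$. Otherwise $q$ is bounded, $u_\infty=0$, and $V_i\to\kappa_iq(\infty)$. Thus a cell that loses on the first criterion is eventually not limiting.

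Let $S$ consist of cell 1 and all cells that are limiting at arbitrarily large times. Choose $T$ such that every arc after $T$ belongs to a cell of $S$. For $i,j\in S$, the ratio $Z_j/Z_i$ is proper, stable and equal to $1$ at $z=0$. Therefore $V_j=(Z_j/Z_i)V_i$ gives

$$s_j=(Z_j/Z_i)\,s_i.\tag{7}$$

Assume that $S\ne\{1\}$. Let $p$ be the first position at which the lists of the cells in $S$ are not all equal, and put $\nu=\min_{i\in S}\nu_{ip}$. Let $F_i$ be the product of the factors $(1+z/\nu_{ik})^{\pm1}$ of $Z_i$ with $k\ge p$. Then $F_j/F_i=Z_j/Z_i$, so by (7) the signal

$$w=F_i^{-1}s_i$$

does not depend on $i\in S$. It is continuous for $t>0$. We claim that

$$I=\int_{-\infty}^{\infty}e^{\nu t}s_1(t)\,dt<\infty.\tag{8}$$

Suppose first that position $p$ holds poles. Then $\nu_{1p}>\nu$, and we choose $j\in S$ with $\nu_{jp}=\nu$. All zeros of all the $F_i$ have modulus at least some $\mu>\nu$. On an arc of cell $i$, (4) gives $w=-\sum_k\gamma_kx_{i,\mu_k}$. The terms have one sign and decay at rates of at least $\mu$. Hence $e^{\mu t}|w|$ is nonincreasing on $[T,\infty)$. The poles of $F_1$ have modulus greater than $\nu$, so $s_1=F_1w$ decays at an exponential rate greater than $\nu$. This proves (8).

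Suppose next that position $p$ holds zeros. Then $\nu_{1p}=\nu$, and we choose $j\in S$ with $\nu_{jp}>\nu$. By (5), $w=\sum_k\gamma_kx_{i,\mu_k}$ at all times and for each $i\in S$, with every $\mu_k\ge\nu$. Using the limiting cell on each arc shows that $e^{\nu t}w$ is nonincreasing on $[T,\infty)$. Using $i=1$ shows that it dominates a positive multiple of $\int_{-\infty}^te^{\nu\tau}s_1(\tau)\,d\tau$. Again (8) follows.

In both cases $j\neq1$, and $Z_j/Z_1$ has a simple pole at $-\nu$ and no other pole or zero in $[-\nu,0]$. Its residue $\alpha$ at $-\nu$ is therefore positive. By (7),

$$s_j=\frac{R_j}{R_1}s_1+\alpha x_{1,\nu}+\psi*s_1,$$

where $e^{\nu t}\psi(t)$ is bounded and tends to zero. By (8) and dominated convergence, $e^{\nu t}(\psi*s_1)(t)\to0$. Hence $\liminf_{t\to\infty}e^{\nu t}s_j(t)\ge\alpha I>0$, which contradicts $j\in S\setminus\{1\}$. ∎

### B. One link or two cells

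The next lemma is a state-space version of the criterion in [9]. We prove it by the classical device of dividing by a positive solution.

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_n$ be real and let $b_k(t)\ge0$ be locally integrable. Suppose that*

$$\dot y_k=-\lambda_ky_k-b_k(t)\,d,\qquad d=\sum_{k=1}^ny_k\tag{9}$$

*on $[t_0,\infty)$. Then $d$ changes sign at most $n-1$ times. If $n\ge2$ and $d(t_0)=0$, it changes sign at most $n-2$ times.*

*Proof.* For $n=1$, $d$ solves a scalar linear equation. For $n\ge2$, let $\lambda_n$ be the smallest rate and put $p_k=(\lambda_n-\lambda_k)y_k$ for $k<n$. Then

$$\dot d=-\Big(\lambda_n+\sum_kb_k\Big)d+\sum_{k<n}p_k,\qquad \dot p_k=-\lambda_kp_k+(\lambda_k-\lambda_n)b_kd .$$

The off-diagonal coefficients are nonnegative, so this system has a solution $(d^*,p^*)$ with positive entries. Put $\xi=d/d^*$, $\tilde y_k=p_k-\xi p_k^*$ and $\tilde d=\sum_{k<n}\tilde y_k$. Differentiation gives

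$$\tilde d=d^*\dot\xi,\qquad \dot{\tilde y}_k=-\lambda_k\tilde y_k-\frac{p_k^*}{d^*}\,\tilde d .$$

This is (9) with $n-1$ states. By induction, $\dot\xi$ changes sign at most $n-2$ times. Both assertions follow from the mean value theorem. ∎

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $r=1$, every handover goes to a cell with a longer time constant, so there are at most $N-1$ handovers.*

*(b) If $N=2$, there are at most $2r$ handovers, and at most $2r-1$ when $u_{\max}\ge1/R$.*

*Proof.* Scale the current so that $R=1$.

(a) Put $\omega=\max_iv_i/u$ and $g_i(\omega)=c_i-\lambda_i\omega$. During the constant-current phase $\omega$ increases strictly. On an arc of cell $i$ we have $u=1-\kappa q-v_i$, and hence

$$\dot\omega=(1+\omega)g_i(\omega)+\kappa\omega.\tag{10}$$

The right-hand side is positive at the start of the first such arc, since $\dot v_i>0$ there. It keeps its sign along each arc, because (10) is scalar and autonomous. When cell $j$ takes over from cell $i$, we have $v_j=v_i$ and $\dot v_j\ge\dot v_i$, so $g_j(\omega)\ge g_i(\omega)$. Thus $\omega$ increases strictly at all times.

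Let cell $j$ take over from cell $i$ at time $t>0$. If $\lambda_j=\lambda_i$, then $v_j(t)=v_i(t)$ forces the cells to be equal. If $\lambda_j>\lambda_i$, then $g_j>g_i$ on $[0,\omega(t))$. At any earlier time with $v_j=v_i$ we have $v_i/u<\omega(t)$, and therefore $\dot v_j>\dot v_i$. Since both voltages start at zero, $v_j>v_i$ on $(0,t)$. Then cell $i$ was not limiting before $t$, a contradiction. Hence $\lambda_j<\lambda_i$.

(b) Number the $2r$ links of the two cells together, with $c_{ik}=0$ when link $k$ belongs to the other cell. The identity $Z_1V_2=Z_2V_1$ gives $d:=V_1-V_2=\sum_{k=0}^{2r}y_k$, where

$$\dot y_0=-\kappa d,\qquad \dot y_k=-\lambda_ky_k+c_{1k}V_2-c_{2k}V_1\quad(k\ge1).$$

Once a cell is limiting, $\max\{V_1,V_2\}=1$, and so

$$c_{1k}V_2-c_{2k}V_1=c_{1k}-c_{2k}-b_kd,$$

where $b_k=c_{1k}$ if $d\ge0$ and $b_k=c_{2k}$ otherwise. Subtract the constant $(c_{1k}-c_{2k})/\lambda_k$ from each $y_k$ with $k\ge1$, and add these constants to $y_0$. The result is (9) with $n=2r+1$ and $\lambda_0=0$. Handovers are sign changes of $d$, so Lemma 2 gives the first bound. If $u_{\max}\ge1/R$, then (9) holds from $t=0$, where $d=0$, which gives the second. ∎

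### C. Exponentially many handovers

Under a constant current, $V_i-V_j$ is a combination of a constant and $2r$ exponentials, and it vanishes at $t=0$. It therefore has at most $2r-1$ positive zeros. The cell with the highest voltage then changes at most $(2r-1)\binom N2$ times.

Under feedback, each handover excites the fast links again. This can trigger further handovers on a shorter time scale, and the effect can be nested.

**Theorem 3.** *Let $N\ge2$, $L=\min\{r,N-1\}$ and $P=\lfloor\max\{r,N-1\}/L\rfloor$. Then*

$$H(N,r)\ge(P+1)^L-1,\qquad H(2,r)\ge2r-1 .$$

*These bounds hold for packs with $\kappa=0$ whose link parameters agree from cell to cell within any prescribed relative tolerance.*

The construction passes through a larger class of models. A *generalized cell of order $n$* is a function

$$Z(z)=\rho\prod_{k=1}^n(1+\tau_kz)^{(-1)^k},\qquad\rho>0,\quad\tau_1>\dots>\tau_n>0 .$$

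For $n=2r$, this is an impedance (3) with $\kappa=0$. A *generalized pack* consists of cells $Z_0,Z_1,\dots$ of equal order, and $Z_0$ is called the *base*. With $G_i=Z_i/Z_0$, its voltages are defined by

$$V_i=G_iV_0,\qquad V_0=0\ \ (t<0),\qquad\max_iV_i=1\ \ (t\ge0).\tag{11}$$

Since $G_i(\infty)>0$, (11) is a Lipschitz differential equation for the filter states. Its solution depends continuously on the parameters, uniformly on bounded intervals. For an ordinary pack with $u_{\max}=\infty$, it agrees with (2). Multiplying all cells by a common factor leaves the voltages unchanged.

We say that the base has *$m$ spells* if there are times $0<t_1<t_1'<t_2<\dots<t_{m-1}'<t_m$ such that it is the only limiting cell at each $t_l$ and is not limiting at any $t_l'$.

**Lemma 3.** *Suppose that the base has $m$ spells, and let $k,n\ge1$. One can raise the order of all cells by $n$ through a common factor, and add $k$ cells arbitrarily close to the base, so that:*

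*(i) there are at least $m(kn+1)-1$ handovers, forced by strict inequalities between voltages at finitely many positive times;*

*(ii) if $n$ is even, the base has $m(kn/2+1)$ spells.*

*Proof.* Let $[\sigma_l,t_l]$ be the longest interval ending at $t_l$ on which $s_0=0$, and write $x_\nu=x_{0,\nu}$. The slack $s_0$ is nonnegative and bounded up to time $\sigma_l$, and it is positive on intervals arbitrarily close to the left of $\sigma_l$. Hence $\nu^{-1}\log x_\nu(\sigma_l)\to0$ as $\nu\to\infty$, and

$$x_\nu(\sigma_l+a)=e^{-\nu a+o(\nu)},\qquad 0\le a\le t_l-\sigma_l.\tag{12}$$

A fast filter thus measures the age $a$ of a spell, whichever spell it is.

The other slacks are analytic on $[\sigma_l,t_l]$ and nonzero at $t_l$. We can therefore choose ages $0<a_0<\dots<a_{kn}<\min_l(t_l-\sigma_l)$ such that the base is the only limiting cell at every *sample time* $\sigma_l+a_h$.

For $j=1,\dots,k$, let $\beta_{j1}>\dots>\beta_{jn}$ be the midpoints of the $n$ gaps between $a_{(j-1)n},\dots,a_{jn}$. Define

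$$f_j=-1-\sum_{p=1}^n(-1)^pe^{\Lambda(\beta_{j1}+\dots+\beta_{jp})}\,x_{p\Lambda}.$$

Count the constant as term $p=0$. By (12), the modulus of term $p$ at age $a_h$ is

$$\exp\Big(\Lambda\sum_{p'\le p}(\beta_{jp'}-a_h)+o(\Lambda)\Big).$$

The sum in the exponent has a unique maximum, at $p=\#\{p':\beta_{jp'}>a_h\}$. Fix $\Lambda$ so large that this term determines the sign of $f_j$ at all sample times, and that $\Lambda>2/\tau$ for every existing time constant $\tau$. Then

$$\operatorname{sign}f_j(\sigma_l+a_h)=\begin{cases}(-1)^{n+1},&h\le(j-1)n,\\(-1)^{jn-h+1},&(j-1)n\le h\le jn,\\-1,&h\ge jn.\end{cases}$$

Rescale the $f_j$ by positive constants so that $|f_1|>\dots>|f_k|$ at all sample times, and put $f_0=0$. The largest of $f_0,\dots,f_k$ is then the first positive one, or $f_0$ if none is positive. For $(j-1)n\le h\le jn$, it is $f_j$ exactly when $jn-h$ is odd. So the maximizer changes between any two consecutive ages. If $n$ is even, the maximizer is $f_0$ exactly when $h$ is even.

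It remains to realize the $f_j$ by cells. Multiply all cells by $\prod_{p=1}^n(1+z/(p\Lambda))^{\pm1}$, with exponents that continue the alternation. Obtain new cell $j$ from the base by multiplying $\rho$ by $1+\varepsilon\theta_{j0}$ and adding $\varepsilon\theta_{jp}$ to the time constant $1/(p\Lambda)$. Its ratio to the base is

$$1+\varepsilon\Big(\theta_{j0}+\sum_{p=1}^n\pm\theta_{jp}\frac{z}{1+z/(p\Lambda)}\Big)+O(\varepsilon^2),$$

where the remainder is measured as an operator on bounded signals. The filter $z/(1+z/\nu)$ maps $V_0=1-s_0$ to $\nu^2x_\nu-\nu s_0$, and $s_0=0$ at the sample times. Hence the $\theta_{jp}$ can be chosen so that the bracket, applied to $V_0$, equals $f_j$ at those times.

As $\varepsilon\to0$, the base voltage of the enlarged pack converges to the old one, uniformly on bounded intervals. The voltage of new cell $j$ thus exceeds that of the base by $\varepsilon f_j+o(\varepsilon)$ at each sample time, while the other old cells remain nonlimiting there. For small $\varepsilon$, the only limiting cell at a sample time is the maximizer found above. At the times $t_l'$, neither the base nor a new cell is limiting.

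This forces $kn$ handovers within each of the $m$ spells and at least one between consecutive spells, which proves (i). The even values of $h$ give (ii). ∎

*Proof of Theorem 3.* Start from the single cell $Z_0=1$, which has one spell, and apply Lemma 3 $L$ times.

- If $r\le N-1$, take $k=P$ each time, with $n=2$ in the first $r-1$ steps and $n=1$ in the last.
- If $r>N-1$, take $k=1$ each time, with $n=2P$ in the first $L-1$ steps and $n=2r-1-2P(L-1)\ge P$ in the last.

Unused cells are copies of the base. We obtain a generalized pack of order $2r-1$ with at least $(P+1)^L-1$ handovers, and at least $2r-1$ when $N=2$. We may assume that $g_i=G_i(\infty)$ satisfies $|g_i-1|\le1/4$.

Now multiply $Z_i$ by $1+z/(g_iM)$. For large $M$, the cells have order $2r$ and a common value at infinity, so they form an ordinary pack satisfying Assumption 1. The new ratios are

$$G_i^M=G_i\cdot\Big(\frac1{g_i}+\Big(1-\frac1{g_i}\Big)\frac{M}{z+M}\Big).$$

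We show that the new voltages $V_i^M$ converge to $V_i$ at every $t>0$.

Fix a horizon $[0,T]$. The impulse response of $G_i^M-1$ is bounded in modulus by $\tfrac14Me^{-Mt}+C$, with $C$ independent of $M$. Since $V_i$ is Lipschitz on $[0,T]$, we may enlarge $C$ so that also

$$|(G_i^M-G_i)V_0|\le C(e^{-Mt}+1/M).$$

By (11), $V_0=1-\max_i(G_i-1)V_0$, and likewise for $V_0^M$. Hence $\delta=|V_0^M-V_0|$ satisfies

$$\delta(t)\le\int_0^t\Big(\tfrac14Me^{-M(t-\tau)}+C\Big)\delta(\tau)\,d\tau+C\Big(e^{-Mt}+\frac1M\Big).$$

Substitution shows that

$$\phi(t)=2C\Big(e^{-Mt/2}+\frac{4C+1}{M}e^{4Ct}\Big)$$

satisfies the reverse inequality. The kernel is nonnegative, so $\delta\le\phi$, and then $|V_i^M-V_i|\le2\phi$. This tends to zero for each $t>0$. The strict inequalities in Lemma 3(i) therefore survive for large $M$.

Finally, the gains and time constants of the cells agree within any chosen relative tolerance. The ratios of consecutive time constants stay bounded away from $1$. Each residue $c_{ik}$ has the form $(\rho/\tau)\prod_{\tau'\ne\tau}(1-\tau'/\tau)^{\pm1}$, so the link parameters are relatively close as well. ∎

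Theorems 2 and 3 together give $H(N,1)=N-1$ and $H(2,r)=2r-1$. Because the construction rests on strict inequalities, its handovers persist under small changes of the parameters, including a small $\kappa>0$.

The packs just constructed have widely separated time constants and very small voltage differences. The next result shows that closely spaced handovers necessarily involve small differences.

**Proposition 1.** *In any pack (1), a cell $i$ that is limiting at $t_0$ satisfies $V_i(t)\ge u(t)/u(t_0)$ for all $t\ge t_0$.*

*Proof.* Let $\tilde u$ agree with $u$ until $t_0$ and hold cell $i$ at its limit afterwards. By (6), $0<\tilde u\le u(t_0)$ after $t_0$. Since $u$ is nonincreasing, $u\ge\big(u(t)/u(t_0)\big)\tilde u$ on $[0,t]$. The impulse response of $Z_i$ is nonnegative, and $\tilde u$ produces the voltage $1$ at time $t$. ∎

### D. Temperature-difference constraints

Let $N=r=2$, and let Assumption 1 hold with $\kappa=0$. Add the thermal model of [1],

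$$\dot T_i=-a(T_i-T_a)+b\,uV_i+k(T_{3-i}-T_i),\qquad T_1(0)=T_2(0),$$

where $a,b,k>0$, together with the constraint $|T_1-T_2|\le\Delta T_{\max}$. We take the voltage and absolute temperature limits so high that they are never reached.

Put $D=Z_1-Z_2$ and suppose that $D(0)>0$. The constant current whose steady temperature difference equals the limit is

$$u^\star=\sqrt{\frac{(a+2k)\,\Delta T_{\max}}{b\,D(0)}}.$$

Choose units so that $u^\star=D(0)=1$. With $d=V_1-V_2$ and $\Delta=(T_1-T_2)/\Delta T_{\max}$, we get

$$\dot\Delta=(a+2k)(ud-\Delta).\tag{13}$$

A *bang-ride input* is a measurable $u$ with values in $[0,u_{\max}]$ such that $|\Delta|\le1$ always and $u=u_{\max}$ whenever $|\Delta|<1$. Such inputs exist. Indeed, the feedback that applies $u_{\max}$ for $|\Delta|<1$ and $0$ for $|\Delta|>1$ has a global Filippov solution [11], which by (13) never enters $|\Delta|>1$.

**Theorem 4.** *Suppose that the four link rates are distinct and that all four zeros of $D(z)+D(0)$ have positive real parts. Let $u_{\max}=(1+\eta)u^\star$. If $\eta>0$ is small enough, then under any bang-ride input no constraint stays active on a half-line.*

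*Proof.* Write

$$d=\sum_{l=1}^4\rho_l\varphi_l,\qquad\dot\varphi_l=\lambda_l(u-\varphi_l),\qquad\sum_l\rho_l=1 .$$

The states are bounded, so the averages of $u$ and $d$ over $[0,t]$ differ by $O(1/t)$.

If $u=u_{\max}$ on a half-line, then $\Delta\to u_{\max}^2>1$, which is infeasible. If $\Delta=-1$ on a half-line, then $ud=-1$ and $d\le-1/u_{\max}$ there. This contradicts the comparison of averages, since $u\ge0$.

Suppose that $\Delta=1$ on a half-line. There $u=1/d>0$, and

$$\dot\varphi_l=\lambda_l(1/d-\varphi_l).\tag{14}$$

The linearization of (14) at $\varphi=\mathbf 1$ has the characteristic polynomial

$$\chi(z)=(1+D(z))\prod_l(z+\lambda_l),$$

whose roots lie in the open right half-plane. A quadratic Lyapunov function thus gives a neighborhood of $\mathbf 1$, independent of $\eta$, that every solution other than $\varphi\equiv\mathbf 1$ eventually leaves for good.

On the other hand, $u+d\ge2$, so the average of $u-1$ has a nonnegative lower limit. Since $|u-1|\le2\eta-(u-1)$, the average of $|u-1|$ has upper limit at most $2\eta$. The same then holds for each $|\varphi_l-1|$. For small $\eta$, it follows that $\varphi=\mathbf 1$ on the half-line.

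Let $t_0>0$ be the first time at which $\varphi=\mathbf 1$ and $\Delta=1$. Shortly before $t_0$ we have $\Delta>-1$ and $u_{\max}d>1$, so $\Delta$ increases wherever it is below $1$. If $\Delta=1$ at such a time, it stays at $1$ until $t_0$. Uniqueness for (14) then contradicts the choice of $t_0$. Hence there is a maximal interval $(t_1,t_0)$, with $0\le t_1<t_0$, on which $|\Delta|<1$. On this interval $u=u_{\max}$, and

$$d(t_0-\tau)=1+\eta-\eta h(\tau),\qquad h(\tau)=\sum_l\rho_le^{\lambda_l\tau}.$$

The residues of $D$ are

$$\rho_l\lambda_l=\frac{\chi(-\lambda_l)}{\prod_{l'\ne l}(\lambda_{l'}-\lambda_l)}.$$

Therefore $-h'(\tau)$ is the third divided difference of $\lambda\mapsto\chi(-\lambda)e^{\lambda\tau}$ at $\lambda_1,\dots,\lambda_4$. The polynomial $\chi(-\lambda)$ is monic and Hurwitz, so its coefficients are positive. The divided difference is thus positive for $\tau\ge0$. Hence $h\le h(0)=1$, and $d\ge1$ on $[t_1,t_0]$.

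This leaves no way for the interval to begin. We cannot have $t_1=0$, since $d(0)=0$. We cannot have $\Delta(t_1)=1$, since $\Delta$ increases on $(t_1,t_0)$. If $\Delta(t_1)=-1$, then (13) gives $\dot\Delta>0$ near $t_1$, so $\Delta<-1$ just before $t_1$, which is infeasible. ∎

## IV. EXAMPLES

### A. A pack of 100 cells

The pack in [1] has $N=100$ and $r=2$. Apply Lemma 3 with $(k,n)=(49,2)$ and then with $(k,n)=(50,1)$. The proof of Theorem 3 yields a pack of this size, with links varied as slightly as desired, that has at least $50\cdot51-1=2549$ handovers. With one link per cell the maximum is $99$.

More generally, two links allow $\Omega(N^2)$ handovers. At constant current, two cell voltages cross at most three times, so the leading cell changes only $O(N\alpha(N))$ times [7]. Here $\alpha$ is the inverse Ackermann function.

A monitor that accepts a small error need not follow all these handovers. Suppose that it selects a limiting cell anew whenever the current has fallen by $5\%$. By Proposition 1, the selected cell always has $V_i\ge0.95$. A twentyfold fall in current then takes at most $59$ selections, whatever $N$ and $r$ are.

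### B. A pair of cells that never settles

Take two cells with equal series resistances and the following links.

| | Slow link | Fast link |
|---|---|---|
| Cell 1 | $8.75$ mΩ, $160$ s | $8.96$ mΩ, $40$ s |
| Cell 2 | $14.58$ mΩ, $80$ s | $2.50$ mΩ, $10$ s |

The total link resistances differ by $D(0)=0.63$ mΩ, which is less than $4\%$. With time measured in units of $160$ s, a partial fraction expansion gives

$$1+\frac{D(z)}{D(0)}=\frac{(z-4)^4}{(z+1)(z+2)(z+4)(z+16)}.$$

Theorem 4 applies to this pair, and to all pairs with nearby link parameters, for any thermal coefficients. With a current limit slightly above $u^\star$, the active constraint never settles.

## V. CONCLUSION

We studied how the active constraint moves during bang-ride charging of a series pack. Voltage constraints always settle on a cell that can be read from the impedances, although exponentially many handovers may come first. A temperature-difference constraint need not settle at all. Analyses that rely on a final active constraint therefore need a separate argument when such constraints are present.

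Our counts are exact only for $r=1$ and for $N=2$. For $N\ge3$ and $r\ge2$, every pack has finitely many handovers, but we have not proved a bound that depends only on $N$ and $r$. In particular, it is open whether $H(N,2)$ is of order $N^2$. It would also be useful to extend the settling theorem to nonlinear open-circuit voltages, and to the learning controller of [1] in place of the ideal protocol.
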